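# Adaptive FISTA beyond Quadratic Functions: Equivalence and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive FISTA optimizes the extrapolation parameters of a proximal gradient step. Ochs and Pock proved that this step is an "identity minus rank $R$" proximal quasi-Newton step when the smooth part of the objective is a strongly convex quadratic. They left open whether the method is accelerated. We extend the equivalence to general smooth functions and determine the worst-case rate on convex problems. The extension leads to an update step that agrees with the original one on quadratics and attains $O(1/k^2)$ with a single direction. In contrast, the original step has the rate $\Theta(1/k)$, even when it is optimized over all previous steps. For a quadratic smooth part and a window of the last $R$ steps, the rate is $(1+o(1))/(k+\min\{k,R+1\}^2)$, uniformly in $R$.

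## 1 Introduction

Accelerated gradient methods [13] and their proximal version FISTA [1] owe their rate $O(1/k^2)$ to an extrapolation parameter that follows a prescribed schedule. On quadratic functions, the conjugate gradient method obtains the same rate by local optimization. Ochs and Pock [14] transferred this idea to the sum of a smooth function $f$ and a non-smooth function $g$. In its simplest form, their method aFISTA solves

$$
\min_{x,\,y}\ g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\tfrac L2\|x-y\|^2
$$

in each iteration, where $y$ ranges over the line through the last two iterates. Their main theorem identifies this step with a proximal SR1 quasi-Newton step, provided that $f$ is a strongly convex quadratic.

Two questions remain. What becomes of the equivalence for other functions $f$? And does the optimized extrapolation accelerate the method?

Our starting point is that $y$ has two roles above: it is the point at which $f$ is linearized, and it is the center of the proximal term. We optimize only the center, and require that the two points agree at the solution. In a suitable metric, this changes nothing for quadratic $f$. For general $f$, it preserves the closed form of the extrapolation, the SR1 metric, and an orthogonality relation that yields acceleration. Lower bounds show that the original step, and the usual choice of directions, do not accelerate.

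Section 2 discusses earlier work and our contribution, and Section 3 fixes the setting. Section 4 contains the equivalence theorem and the rates, and Section 5 concludes. The proofs are collected in the appendix.

## 2 Related work

**Proximal quasi-Newton methods.** Proximal mappings in low-rank modifications of a diagonal metric reduce to low-dimensional root finding [2, 3]. For general bounded metrics, the standard guarantee on convex problems is $O(1/k)$ [16]. Regularized proximal SR1 methods with full memory converge superlinearly under strong convexity [18]. These results do not determine the effect of a finite memory on the worst case.

**Subspace search.** Replacing the momentum schedule by orthogonality relations is an idea of Nemirovski [12], developed further in [11, 6]. For composite problems, Cheng et al. [5] and Chen, Ma and Liu [4] search a line for a point at which the proximal gradient residual is orthogonal to that line. This is the case $H=0$, $R=1$ of the equation in Theorem 1(iii). Our upper bounds use the potential function argument of these works. The gain of a factor two for exact proximal steps goes back to Güler [8]. OptISTA [9] attains the same leading constant on composite problems when the number of iterations is fixed in advance.

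**Lower bounds and finite memory.** We construct hard problems by prescribing a trajectory and interpolating it by a convex function, as in performance estimation [17]. The closest result is due to Kuruzov, Dorofeev and Gasnikov [10], who study exact subspace minimization of smooth strongly convex functions. With a window of $m$ gradients and steps, they prove a lower bound of order $(\kappa/m)\log(1/\varepsilon)$ for condition numbers $\kappa\gtrsim m^2$, and acceleration for $m\gtrsim\sqrt\kappa$. Adaptive FISTA minimizes a different function and stores only steps, and its dependence on the memory is different. Asymptotic linear rates for the related windowed Anderson acceleration are given in [7].

### 2.1 Contribution

**Equivalence for general smooth functions.** Theorem 1 extends the equivalence of [14, Theorem 4] to non-quadratic $f$, indefinite curvature and linearly dependent directions. It covers a new *consistent* step and, at the level of stationary points, the original step. The function $g$ may be non-convex.

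**Sharp rates.** The table shows the worst-case objective gap after $k$ steps on convex problems. The gap is divided by $\rho^2$, where $\rho$ is the largest distance from the initial sublevel set to the solution set, and $n=\min\{k,R+1\}$.

| Directions | quadratic $f$, either step | general $f$, consistent step | general $f$, original step |
|---|---|---|---|
| last $R$ steps | $(1+o(1))/(k+n^2)$ | $\Theta(1/(k+n^2))$ | $\Theta(1/k)$ |
| all previous steps | $(1+o(1))/k^2$ | $\Theta(1/k^2)$ | $\Theta(1/k)$ |
| one aggregated direction | $\le 1/(k(k+1))$ | $\le 2/(k(k+1))$ | not studied |

**Relation to [14].** Ochs and Pock state the rate $O(1/k)$ for aFISTA. They obtain $O(1/k^2)$ for hybrid schemes with an auxiliary proximal step [14, Section 4.6.1]. Theorems 6 and 7 show that aFISTA with past steps as directions is in general not accelerated. Theorem 5 gives acceleration without an auxiliary step.

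## 3 The Optimization Problem

For a symmetric matrix $V$, we write $\langle x,y\rangle_V=\langle x,Vy\rangle$ and $\|x\|_V^2=\langle x,Vx\rangle$, also when $V$ is indefinite. The pseudo-inverse is $V^\dagger$, and $\partial$ is the limiting subdifferential [15]. We study

$$
\min_{x\in\mathbb R^N}F(x),\qquad F:=f+g .
$$

**Assumption 1.** The function $g$ is proper and lower semi-continuous, and $F$ is bounded from below. The function $f$ is continuously differentiable and, for a matrix $T\succ0$,

$$
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_T^2\qquad\text{for all }x,y .
$$

Throughout, $H$ is a symmetric matrix with $M:=T-H\succ0$, and

$$
q_y(x):=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_H^2 .
$$

If $f$ is quadratic with Hessian $H$, then $q_y=f$ for all $y$, and we set $\gamma:=2$. Otherwise, we set $\gamma:=1$. The rates require convexity in the following form.

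**Assumption 2.** We have $q_y\le f$ for all $y$, the function $g+\frac12\|\cdot\|_H^2$ is convex, and $X^*:=\operatorname{argmin}F$ is non-empty.

This implies that $F$ is convex. Every solvable problem with convex $f$ and $g$ satisfies Assumption 2 with $H=0$.

## 4 The Adaptive Extrapolation Algorithm

### 4.1 The Update Steps

Let $\bar x\in\operatorname{dom}g$ be the current point, let $D\in\mathbb R^{N\times R}$ contain the directions, and set $\mathcal A:=\bar x+\operatorname{im}D$. The objective of a proximal gradient step from $y$ is

$$
\begin{aligned}
E(x,y)&:=g(x)+f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_T^2\\
&\phantom{:}=g(x)+q_y(x)+\tfrac12\|x-y\|_M^2 .
\end{aligned}
$$

The extrapolated proximal gradient step of [14] is

$$
(\hat x,\hat y)\in\operatorname*{argmin}_{x\in\mathbb R^N,\ y\in\mathcal A}\ g(x)+q_{y}(x)+\tfrac12\|x-y\|_M^2 .\tag{EPG}
$$

The *consistent* proximal gradient step freezes the model of $f$ at the solution:

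$$
(\hat x,\hat y)\in\operatorname*{argmin}_{x\in\mathbb R^N,\ y\in\mathcal A}\ g(x)+q_{\hat y}(x)+\tfrac12\|x-y\|_M^2 .\tag{CPG}
$$

In both cases, $\hat x$ is an ordinary proximal gradient step from $\hat y$. The two steps coincide if $f$ is quadratic with Hessian $H$. If $q_{\hat y}\le f$, testing (CPG) with $(\bar x,\bar x)$ gives $E(\hat x,\hat y)\le F(\bar x)$, so (CPG) is an admissible inexact step in the sense of [14].

### 4.2 The Algorithm

> **Algorithm 1 (Adaptive FISTA).**
>
> - *Initialization:* Choose $x_0=v_0\in\operatorname{dom}g$.
> - *Selection rule:* Set $D_0=0$ and use one of the following.
>   - *Window of length $R\in\{1,2,\dots,\infty\}$:* $D_k$ has the columns $x_j-x_{j-1}$ for $\max\{1,k-R+1\}\le j\le k$.
>   - *Aggregated direction:* $D_k=v_k-x_k$, where $v_{k+1}=v_k+\frac{\gamma(k+1)}2(x_{k+1}-y_k)$.
> - *Update for $k\ge0$:* Compute $(x_{k+1},y_k)$ by (EPG) or (CPG) on $\mathcal A_k:=x_k+\operatorname{im}D_k$.

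The basic scheme of [14] is (EPG) with a window of length one.

### 4.3 Relation to Proximal Quasi-Newton Methods

Define

$$
\beta^*(x):=(D^\top MD)^\dagger D^\top M(x-\bar x),\qquad Q:=T-MD(D^\top MD)^\dagger D^\top M,
$$

and the quasi-Newton model at $\bar x$,

$$
m_y(x):=g(x)+\langle\nabla f(y)+H(\bar x-y),\,x-\bar x\rangle+\tfrac12\|x-\bar x\|_Q^2 .
$$

**Theorem 1.** *Let Assumption 1 hold. Then $H\preceq Q\preceq T$, $QD=HD$, and $\operatorname{rank}(T-Q)=\operatorname{rank}D$. Moreover:*

*(i) A pair $(\hat x,\hat y)$ solves (CPG) if and only if*

$$
\hat y=\bar x+D\beta^*(\hat x)\qquad\text{and}\qquad\hat x\in\operatorname{argmin}m_{\hat y}.
$$

*(ii) Let $f\in C^2$, $\hat y\in\mathcal A$ and $H=\nabla^2f(\hat y)$. Then $(\hat x,\hat y)$ is a stationary point of the problem in (EPG) if and only if $\hat y=\bar x+D\beta^*(\hat x)$ and $0\in\partial m_{\hat y}(\hat x)$.*

*(iii) Let Assumption 2 hold. Then $S(y):=\operatorname{argmin}_xE(x,y)$ is single-valued, and*

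$$
\Phi(\beta):=D^\top M\big(y^{(\beta)}-S(y^{(\beta)})\big),\qquad y^{(\beta)}:=\bar x+D\beta,
$$

*is monotone and Lipschitz continuous on $\mathbb R^R$. The solutions of (CPG) are the pairs $(S(y^{(\beta)}),y^{(\beta)})$ with $\Phi(\beta)=0$. If $X^*$ is bounded, a solution exists.*

The proof is in Section B.1.

If $f$ is quadratic with Hessian $H$, then $\nabla f(y)+H(\bar x-y)=\nabla f(\bar x)$ for all $y$. If, in addition, $H\succ0$ and $D$ has full column rank, part (i) is the equivalence of Ochs and Pock.

**Remark 2.** In general, the dependence of the model on $\hat y$ cannot be removed. Write $\inf_{y\in\mathcal A}E(x,y)=g(x)+\psi(x)$, where $\psi$ does not depend on $g$. Suppose that one quadratic $q$ satisfies $\operatorname{argmin}(g+\psi)=\operatorname{argmin}(g+q)$ for all $g$. Choosing $g=-q$ on two points and $g=+\infty$ elsewhere shows that $\psi-q$ is constant. Since $\psi\ge f$ with equality on $\mathcal A$, we obtain $\nabla f=\nabla q$ on $\mathcal A$. Hence $\nabla f$ must be affine on $\mathcal A$.

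**Remark 3.** Part (iii) also provides steps for non-convex problems. Let $\nabla f$ be $L$-Lipschitz, let $g$ be weakly convex, and take $H=-LI$. After adding $\frac\ell2\|\cdot-\bar x\|^2$ to $g$ with $\ell$ large, Assumption 2 holds with a bounded solution set. The step then exists and uses the metric $Q+\ell I$. By Lemma 8, it decreases $F$ by at least $\frac\ell2\|\hat x-\bar x\|^2+\frac12\|\hat x-\hat y\|_M^2$.

**Remark 4.** Separating the two roles of $y$ also gives a relation to BFGS, as asked for in [14]. Let $f$ be quadratic with Hessian $B\succ0$, and take $H=0$. Then $\max_{z\in\mathcal A}q_z(x)=f(x)-\frac12\operatorname{dist}_B(x,\mathcal A)^2$. Maximizing over the linearization point and minimizing over the center therefore gives the proximal quasi-Newton step with the block BFGS metric

$$
T-TD(D^\top TD)^\dagger D^\top T+BD(D^\top BD)^\dagger D^\top B .
$$

### 4.4 Computation of the Update Step

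If $f$ is quadratic with Hessian $H\succ0$, the step is one proximal mapping in the metric $Q$; see [2, 3]. In general, each evaluation of $\Phi$ costs one proximal gradient step. For one direction, $\Phi$ is a non-decreasing scalar function, and bisection applies.

The rates below count update steps. For the aggregated direction, the search may be stopped early: the bound on the gap in Theorem 5(i) holds for any $\beta$ between $2/(k+2)$ and a zero of $\Phi$.

### 4.5 Convergence Analysis

Set $\Delta_k:=F(x_k)-\min F$ and

$$
\rho_0:=\operatorname{dist}_M(x_0,X^*),\qquad\rho:=\sup\{\operatorname{dist}_M(x,X^*):F(x)\le F(x_0)\}.
$$

**Theorem 5 (Upper bounds).** *Let Assumptions 1 and 2 hold. For every run of Algorithm 1, the gaps $\Delta_k$ are non-increasing, and the following holds for $k\ge1$.*

*(i) For (CPG) with the aggregated direction or with $R=\infty$,*

$$
\Delta_k\le\frac{2\rho_0^2}{\gamma\,k(k+1)} .
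$$

*(ii) For (CPG) with a window of length $R$, and $n=\min\{k,R+1\}$,*

$$
\Delta_k\le\frac2\gamma\min\Big\{\frac{\rho_0^2}{n(n+1)},\ \frac{\rho^2}{k+n^2}\Big\}.
$$

*(iii) For (EPG) with arbitrary directions, $\Delta_k\le2\rho^2/(k+3)$.*

The proof is in Section B.2.

Both terms in (ii) are sharp, already in a case where (EPG) and (CPG) coincide and $\gamma=2$.

**Theorem 6 (Exact rate for windows).** *Let $f=0$, $H=0$ and $T=I$. In each of the following cases, there are a convex function $g$ with compact domain in dimension $\min\{K,R\}+1$ and a point $x_0\notin X^*$ such that the iterates $x_1,\dots,x_K$ for the window of length $R$ are unique and satisfy the stated bound.*

*(i) For every $\varepsilon\in(0,1)$, every $R$, and every $K\ge K_\varepsilon$, where $K_\varepsilon$ depends only on $\varepsilon$,*

$$
\Delta_K\ge\frac{(1-\varepsilon)\rho^2}{K+\min\{K,R+1\}^2}.
$$

*(ii) For every $R$ and every $K\ge1$,*

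$$
\Delta_K\ge\frac{\rho_0^2}{5(\min\{K,R\}+1)^2}.
$$

The proof is in Section B.3.

For non-quadratic $f$, the bound in Theorem 5(iii) is sharp for every memory.

**Theorem 7 (The original step is not accelerated).** *Let $g=0$, $H=0$ and $T=I$. For every $K\ge1$, there are a convex function $f$ on $\mathbb R^{K+2}$ with $\frac12$-Lipschitz gradient and a point $x_0$ with $0<\rho<\infty$ such that the following holds. Every run of (EPG) with $D_0=0$ and*

$$
x_k-x_{k-1}\in\operatorname{im}D_k\subset\operatorname{span}\{x_j-x_{j-1}:1\le j\le k\}\qquad(k\ge1)
$$

*satisfies $\Delta_K\ge\rho^2/(1200K)$. In particular, one function serves for all windows $1\le R\le\infty$.*

The proof is in Section B.4.

#### 4.5.1 Discussion of the Convergence Rate

For quadratic $f$, a window has three regimes. The worst-case gap decays like $1/k^2$ up to $k\approx R$, stays of order $1/R^2$ up to $k\approx R^2$, and decays like $1/k$ afterwards.

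Without extrapolation, the method for quadratic $f$ is the proximal point method in the metric $M$, which satisfies $\Delta_k\le\rho_0^2/(4k)$ [17]. For every fixed $R$, the worst-case gap of aFISTA relative to $\rho^2$ is therefore asymptotically four times this bound. Relative to $\rho_0^2$, Theorem 6(ii) shows that the worst-case gap does not tend to zero at all.

The loss can be reduced by clearing the memory after every $R+1$ steps of (CPG). Applying (3) below to each cycle, and then Lemma 9, gives $\Delta_k\le8\rho^2/(\gamma(R+2)k)$ for $k>R$. For $k\ge R^2$, this improves on the sliding window by a factor of order $R$.

## 5 Conclusion

The equivalence between optimized extrapolation and proximal SR1 steps extends to general smooth functions. With the consistent step and one aggregated direction, it gives a monotone method with the rate $O(1/k^2)$. Neither a sliding window of fixed length nor, for non-quadratic $f$, the original step with unlimited memory achieves this rate. Our rates concern convex problems and a fixed matrix $T$. The effect of memory on non-convex complexity is not addressed here.

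## A Preliminaries

Assumptions 1 and 2 hold in this section. Since $g+q_y$ is convex, $E(\cdot,y)$ is strongly convex, and $S(y)$ is well defined.

**Lemma 8.** *Let $r=y-S(y)$. Then, for all $x$,*

$$
F(x)\ge F(S(y))+\tfrac\gamma2\|r\|_M^2+\langle r,x-y\rangle_M .
$$

*Proof.* Optimality gives $Mr\in\partial(g+q_y)(S(y))$. Hence

$$
F(x)\ge(g+q_y)(x)\ge(g+q_y)(S(y))+\|r\|_M^2+\langle r,x-y\rangle_M .
$$

By Assumption 1, $(g+q_y)(S(y))\ge F(S(y))-\frac12\|r\|_M^2$. If $\gamma=2$, then $g+q_y=F$. ∎

**Lemma 9.** *Let $c>0$, $0<\rho<\infty$ and $u_0=x_0$. Suppose that $F(u_{j+1})\le F(x)+\frac1{2c}\|x-u_j\|_M^2$ for all $x$ and $j$. With the convention $1/0=\infty$, the gaps $G_j=F(u_j)-\min F$ satisfy*

$$
G_1\le\frac{\rho^2}{2c},\qquad\frac1{G_{j+1}}\ge\frac1{G_j}+\frac c{2\rho^2}\quad(j\ge1).
$$

*In particular, $G_j\le2\rho^2/(c(j+3))$ for $j\ge1$.*

*Proof.* The choice $x=u_j$ shows that the gaps are non-increasing. Let $x^*$ be the minimizer nearest to $u_j$. The choice $x=u_j+\theta(x^*-u_j)$ with $\theta\in[0,1]$ gives

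$$
G_{j+1}\le(1-\theta)G_j+\frac{\theta^2\rho^2}{2c}.
$$

For $j=0$, take $\theta=1$. For $j\ge1$, take $\theta=cG_j/\rho^2\le\frac12$, which gives $G_{j+1}\le G_j(1-cG_j/(2\rho^2))$. Then use $1/(1-s)\ge1+s$. ∎

## B Proofs

### B.1 Proof of Theorem 1

The matrix $P:=D(D^\top MD)^\dagger D^\top M$ is the $M$-orthogonal projector onto $\operatorname{im}D$. Therefore

$$
T-Q=MP=P^\top MP,\qquad Q-H=(I-P)^\top M(I-P),
$$

which gives the claims on $Q$. The $M$-orthogonal projection onto $\mathcal A$ is $\Pi x:=\bar x+P(x-\bar x)=\bar x+D\beta^*(x)$.

(i) For $y\in\mathcal A$, we have $\|x-y\|_M^2=\|x-\bar x\|_{Q-H}^2+\|\Pi x-y\|_M^2$. Expanding $q_{\hat y}$ around $\bar x$ yields

$$
g(x)+q_{\hat y}(x)+\tfrac12\|x-y\|_M^2=q_{\hat y}(\bar x)+m_{\hat y}(x)+\tfrac12\|\Pi x-y\|_M^2 .
$$

The minimizers are exactly the pairs with $x\in\operatorname{argmin}m_{\hat y}$ and $y=\Pi x$.

(ii) The function $E$ is the sum of $g(x)$ and a $C^1$ function whose gradient in $y$ is $(T-\nabla^2f(y))(y-x)$. Stationarity thus means

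$$
D^\top M(\hat y-\hat x)=0,\qquad0\in\partial g(\hat x)+\nabla f(\hat y)+T(\hat x-\hat y).
$$

The first condition says $\hat y=\Pi\hat x$. Under this condition, $Q(\hat x-\bar x)=T(\hat x-\bar x)-M(\hat y-\bar x)$, and hence

$$
T(\hat x-\hat y)=H(\bar x-\hat y)+Q(\hat x-\bar x).
$$

The second condition becomes $0\in\partial m_{\hat y}(\hat x)$.

(iii) For fixed $\hat y$, the objective in (CPG) is jointly convex, and its non-smooth part depends only on $x$. Its optimality conditions at $(\hat x,\hat y)$ are $\hat x=S(\hat y)$ and $D^\top M(\hat y-\hat x)=0$. This characterizes the solutions.

Set $f_0=f-\frac12\|\cdot\|_H^2$. The map $S$ is the composition of $I-M^{-1}\nabla f_0$ with the proximal mapping of the convex function $g+\frac12\|\cdot\|_H^2$ in the metric $M$. By our assumptions,

$$
0\le f_0(x)-f_0(y)-\langle\nabla f_0(y),x-y\rangle\le\tfrac12\|x-y\|_M^2 .
$$

By [13, Theorem 2.1.5], this implies

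$$
\langle\nabla f_0(x)-\nabla f_0(y),x-y\rangle\ge\|\nabla f_0(x)-\nabla f_0(y)\|_{M^{-1}}^2 .
$$

Hence both maps, and thus $S$, are non-expansive in $\|\cdot\|_M$. It follows that $I-S$ is Lipschitz and monotone with respect to $\langle\cdot,\cdot\rangle_M$, so $\Phi$ is Lipschitz and monotone.

Now let $X^*$ be bounded. Then the convex function $F$ has bounded sublevel sets. For $\lambda\in(0,1)$, the map $y\mapsto\bar x+\lambda P(S(y)-\bar x)$ is a contraction of $\mathcal A$. Let $y_\lambda$ be its fixed point and $r=y_\lambda-S(y_\lambda)$. Then $Pr=(1-1/\lambda)(y_\lambda-\bar x)$, so

$$
\langle r,\bar x-y_\lambda\rangle_M=(1/\lambda-1)\|y_\lambda-\bar x\|_M^2\ge0 .
$$

Lemma 8 gives $F(S(y_\lambda))\le F(\bar x)$. Therefore $S(y_\lambda)$, and with it $y_\lambda$, is bounded uniformly in $\lambda$. A cluster point $\hat y$ for $\lambda\to1$ satisfies $\hat y=\Pi S(\hat y)$ and yields a solution. ∎

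### B.2 Proof of Theorem 5

For (CPG), the residual $r_k=y_k-x_{k+1}$ is $M$-orthogonal to $\operatorname{im}D_k$. Lemma 8 becomes

$$
F(x)\ge F(x_{k+1})+\tfrac\gamma2\|r_k\|_M^2+\langle r_k,x-v\rangle_M\qquad\text{for all }x\text{ and all }v\in\mathcal A_k .\tag{1}
$$

Taking $v=x_k$ and completing the square gives

$$
F(x_{k+1})\le F(x)+\tfrac1{2\gamma}\|x-x_k\|_M^2\qquad\text{for all }x.\tag{2}
$$

In particular, the gaps are non-increasing.

(i) Set $a_k=\gamma k/2$ and $A_k=a_1+\dots+a_k=\gamma k(k+1)/4$, so that $a_k^2\le\gamma A_k$. For both selection rules, let $v_{k+1}=v_k-a_{k+1}r_k$.

We have $v_k\in\mathcal A_k$. For the aggregated direction, this holds by definition. For $R=\infty$, it follows by induction, since $v_k$, $y_k$ and $x_{k+1}$ lie in $\mathcal A_{k+1}=\operatorname{aff}\{x_0,\dots,x_{k+1}\}$.

Fix $x\in\operatorname{dom}g$. Add $A_k$ times (1) for the pair $(x_k,x_k)$ and $a_{k+1}$ times (1) for the pair $(x,v_k)$. With

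$$
\tfrac12\|x-v_{k+1}\|_M^2=\tfrac12\|x-v_k\|_M^2+a_{k+1}\langle r_k,x-v_k\rangle_M+\tfrac12a_{k+1}^2\|r_k\|_M^2,
$$

this shows that $A_k(F(x_k)-F(x))+\frac12\|x-v_k\|_M^2$ is non-increasing in $k$. Thus

$$
F(x_k)\le F(x)+\frac{\|x-x_0\|_M^2}{2A_k}\qquad\text{for all }x,\tag{3}
$$

which proves (i).

For the early stopping in Section 4.4, use Lemma 8 in place of (1) at $y_k=x_k+\beta(v_k-x_k)$. The right-hand side of the weighted sum then has the additional term $A_{k+1}\big(\frac2{k+2}-\beta\big)\Phi(\beta)$. Since $\Phi$ is non-decreasing, this term is non-negative for the stated values of $\beta$.

(ii) The first $R+1$ steps use all previous iterates. Hence (i) gives $\Delta_k\le\Delta_n\le2\rho_0^2/(\gamma n(n+1))$. For the second bound, we may assume $0<\rho<\infty$. By (2) and Lemma 9,

$$
\frac1{\Delta_k}\ge\frac{\gamma\big(n(n+1)+k-n\big)}{2\rho^2}=\frac{\gamma(k+n^2)}{2\rho^2}.
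$$

(iii) For (EPG) and all $x$,

$$
F(x_{k+1})\le E(x_{k+1},y_k)\le E(x,x_k)\le F(x)+\tfrac12\|x-x_k\|_M^2 .
$$

This gives monotonicity, and Lemma 9 applies with $c=1$. ∎

### B.3 Proof of Theorem 6

Replacing $R$ by $\min\{R,K\}$ changes neither the first $K$ iterates nor the bounds, so let $R\le K$. Let $\alpha_0\ge\alpha_1\ge\dots>0$ be an eventually constant sequence, to be chosen in Step 5. Set $\Lambda_k=\alpha_0+\dots+\alpha_k$ and

$$
\phi_k=\frac1{\Lambda_k},\qquad\delta_k=\phi_{k-1}-\phi_k=\frac{\alpha_k}{\Lambda_{k-1}\Lambda_k},\qquad\xi_k=\frac{\phi_{k-1}}{\sqrt{\delta_k}}=\Big(\frac1{\alpha_k}+\frac1{\Lambda_{k-1}}\Big)^{1/2}.
$$

We construct a trajectory with indices up to $K+1$. The sequence $\delta_k$ is strictly decreasing. For $\omega<1$ close to $1$, the numbers $\sigma_k=\omega\sqrt{\delta_k}$ therefore satisfy

$$
\sigma_k^2<\delta_k<\sigma_{k-1}\sigma_k\qquad(2\le k\le K+1).\tag{4}
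$$

**Step 1: Directions.** Let $e_1,\dots,e_{R+1}$ be the standard basis and $V=\operatorname{span}\{e_1,\dots,e_R\}$. For $k\le R$, set $\nu_k=e_k$ and $\pi_k=e_1+\dots+e_k$.

The vectors $d_k=\pi_k$ for $2\le k\le R$ and $d_{R+1}=\pi_1+\pi_R$ form a basis of $V$. Let $d_2^*,\dots,d_{R+1}^*\in V$ be the dual basis, and extend both families $R$-periodically to all $k\ge2$.

For a small $t>0$, put $t_{R+1}=t^2$ and $t_k=t$ for $k>R+1$. Starting from $\nu_{R+1}=e_{R+1}$, define

$$
\nu_{k+1}=\nu_k-t_kd_k^*,\qquad\pi_k=d_k/t_k+\lambda_ke_{R+1}\qquad(k>R),
$$

where $\lambda_k$ is chosen such that $\langle\nu_k,\pi_k\rangle=1$. Then $\|\nu_k\|\ge1$, and $\nu_k\to e_{\min\{k,R+1\}}$ as $t\to0$.

Write $c_{il}=\langle\nu_i,\pi_l\rangle$. For $i>R$ and $l\ge2$,

$$
c_{i+1,l}=c_{il}-t_i\langle d_i^*,\pi_l\rangle .
$$

The last inner product vanishes unless $i\equiv l\pmod R$. In that case it equals $1$ for $l\le R$ and $1/t_l$ for $l>R$. Together with $\nu_i=e_i$ for $i\le R+1$, this gives:

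- (a) $c_{ll}=1$, and $c_{il}=0$ for $l<i\le l+R$.
- (b) $c_{il}\le0$ for $i>l\ge2$, and $c_{i1}\to0$ as $t\to0$ for $i>1$.
- (c) $c_{il}\ge1$ for $i<l$, except when $i\le R<l$, in which case $c_{il}\ge0$.
- (d) $c_{i,R+1}\ge t^{-2}$ for $i\le R$, and $c_{i,R+1}\le-1/t$ for $i\ge2R+2$.

**Step 2: The trajectory.** Set $x_0=0$ and

$$
s_k=\sigma_k\nu_k,\qquad p_k=\sigma_k\|\nu_k\|^2\pi_k,\qquad x_k=x_{k-1}-p_k,\qquad\ell_k(x)=\phi_k+\langle s_k,x-x_k\rangle .
$$

The window used to compute $x_k$ is spanned by the $p_l$ with $\max\{1,k-R\}\le l<k$. For $k\le R$, this span is $\operatorname{span}\{e_1,\dots,e_{k-1}\}$. For $k>R$, the $R$ vectors have linearly independent components in $V$, so by (a) they span $\nu_k^\perp$. In both cases, $s_k$ is orthogonal to the span and $p_k-s_k$ belongs to it. Thus

$$
s_k\perp\operatorname{im}D_{k-1},\qquad x_k+s_k\in\mathcal A_{k-1}.\tag{5}
$$

We claim that, for small $t$,

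$$
\ell_i(x_j)<\phi_j\qquad(i,j\ge1,\ i\ne j).\tag{6}
$$

Note that $\langle s_i,p_l\rangle=\sigma_i\sigma_l\|\nu_l\|^2c_{il}$. For $j<i$,

$$
\ell_i(x_j)-\phi_j=\sum_{l=j+1}^i\big(\langle s_i,p_l\rangle-\delta_l\big).
$$

Each term is negative for small $t$, because $c_{il}\le1$, $\sigma_i\le\sigma_l$ and $\sigma_l^2<\delta_l$. For $j>i$,

$$
\ell_i(x_j)-\phi_j=\sum_{l=i+1}^j\big(\delta_l-\langle s_i,p_l\rangle\big).
$$

Unless $i\le R<j$, each term is negative by (c) and (4). If $i\le R<j$, the sum tends to $-\infty$ by (c) and (d). This proves (6).

**Step 3: Nearby minimizers.** For all $i\ge1$ and $j\ge0$, properties (a)–(c) give

$$
\limsup_{t\to0}\ell_i(x_j)\le\phi_i+\sigma_i^2<\phi_{i-1}=\sigma_i\xi_i/\omega .
$$

By (d), we even have $\ell_i(x_j)\to-\infty$ if $i\le R<j$, or if $j\le R$ and $i\ge2R+2$. Define

$$
w_j=\frac1\omega
\begin{cases}
\sum_{i\le R}\xi_ie_i+\big(\max_{R<i\le2R+1}\xi_i\big)e_{R+1},&j\le R,\\[2pt]
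\big(\sup_{i>R}\xi_i\big)e_{R+1},&j>R.
\end{cases}
$$

Since $\nu_i\to e_{\min\{i,R+1\}}$, we obtain for small $t$

$$
\ell_i(x_j-w_j)=\ell_i(x_j)-\sigma_i\langle\nu_i,w_j\rangle<0\qquad\text{for all }i,j.\tag{7}
$$

**Step 4: The function.** Fix $t$ such that (6) and (7) hold. For small $\eta>0$, the convex function

$$
\phi(x)=\max\Big\{0,\ \max_i\big(\ell_i(x)+\eta\|x-x_i\|\big)\Big\}
$$

satisfies $\phi(x_i)=\phi_i$ for $i\ge1$ and $\phi(x_j-w_j)=0$ for $j\ge0$.

Let $C$ be the set of points within distance $\max_j\|w_j\|$ of the convex hull of the points $x_j-w_j$. It is compact and convex, and it contains all $x_j$. Let $g=\phi$ on $C$ and $g=+\infty$ elsewhere. Then $\min g=0$, and

$$
\rho_0\le\|w_0\|,\qquad\rho\le\max_j\|w_j\| .
$$

By (5), for all $x$ and all $y\in\mathcal A_{k-1}$,

$$
E(x,y)\ge\phi_k+\tfrac12\|s_k\|^2+\tfrac12\|x-y+s_k\|^2+\eta\|x-x_k\|,
$$

with equality at $(x_k,x_k+s_k)$. This pair is therefore the unique solution of the update step. By induction, the algorithm follows the prescribed trajectory, and $\Delta_K=1/\Lambda_K$.

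**Step 5: The parameters.** For (i), let $b=4/\varepsilon$ and $h=\sum_{k=1}^R1/k$. Choose

$$
\alpha_k=R+h+b\quad(k\le R),\qquad\alpha_k=b\quad(R<k\le2R+1),\qquad\alpha_k=1\quad(k>2R+1).
$$

Then $\sum_{k=1}^R\xi_k^2=(R+h)/\alpha_0\le1$. Moreover, $\xi_k^2\le2/b$ in the second range and $\xi_k^2\le1+1/b$ in the third. Hence $\rho^2\le(1+\varepsilon/2)/\omega^2$. Also,

$$
\Lambda_K\le K+(R+1)(R+h+2b)=(1+o(1))(K+R^2)
$$

as $K\to\infty$, uniformly in $R$. Since $R\le\min\{K,R+1\}$, the claim follows for large $K$ and $\omega$ close to $1$.

For (ii), choose $\alpha_k=1$ for $k\le2R+1$ and $\alpha_k=1/(2K)$ afterwards. Then $\xi_k^2\le2$ for $k\le2R+1$, so $\rho_0^2\le(2R+2)/\omega^2$. Since $\Lambda_K\le2R+\frac52$, we obtain $\rho_0^2\Lambda_K\le5(R+1)^2$ for $\omega$ close to $1$. ∎

### B.4 Proof of Theorem 7

**Step 1: The trajectory.** Let $u,u',e_1,\dots,e_K$ be an orthonormal basis. Set $r_1=p_1=e_1$ and, for $2\le k\le K$,

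$$
r_k=e_k+\tfrac15u-t_ke_1,\qquad s_k=\tfrac34e_k+\tfrac15u',\qquad p_k=10p_{k-1}+r_k,
$$

where $b_k=\langle e_1,p_k\rangle$ and $t_{k+1}=\langle u,p_k\rangle/(5b_k)$ for $k\ge1$. Then $b_1=1$, $t_2=0$, and for $k\ge2$,

$$
b_k=10b_{k-1}-t_k,\qquad(t_{k+1}-t_k)b_k=\tfrac1{25}+t_k^2 .
$$

By induction, $b_k\ge9^{k-1}$, and the $t_k$ increase and stay below $\frac1{20}\sum_{j\ge1}9^{-j}<0.01$.

For $i\ge2$, we have

$$
\langle r_i,p_l\rangle=\langle e_i,p_l\rangle+(t_{l+1}-t_i)b_l,\qquad\langle s_i,p_l\rangle=\tfrac34\langle e_i,p_l\rangle .
$$

Here $\langle e_i,p_l\rangle$ equals $10^{l-i}$ for $l\ge i$ and $0$ otherwise. Also, $\langle r_1,p_l\rangle=b_l$. Therefore each $w\in\{r_i,s_i\}$ (only $w=r_1$ for $i=1$) satisfies $\|w\|^2\le1.1$ and

$$
\langle w,p_l\rangle\le0\quad(l<i),\qquad\langle w,p_i\rangle\le1.1,\qquad\langle w,p_l\rangle\ge7.5\quad(l>i).
$$

Set $x_0=0$, $x_k=x_{k-1}-p_k$, $z_k=x_k-r_k$ and $\phi_k=4(2K-k)$. For $w$ as above, $\langle w,z_j-z_i\rangle\le\langle w,x_j-x_i\rangle+2.2$. The right-hand side is at most $3.3$ for $j<i$, and at most $2.2-7.5(j-i)$ for $j>i$. Hence

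$$
\phi_i+\langle w,z_j-z_i\rangle<\phi_j\qquad(i\ne j).\tag{8}
$$

**Step 2: The function.** Let $\phi$ be the maximum of $0$ and the functions

$$
\phi_k+\langle r_k,z-z_k\rangle\quad(1\le k\le K),\qquad\phi_k+\langle s_k,z-z_k\rangle+\eta\|z-z_k\|\quad(2\le k\le K).
$$

By (8), we can fix $\eta\in(0,0.004]$ such that $\phi(z_k)=\phi_k$ for all $k$. In particular, $r_k\in\partial\phi(z_k)$. Define the Moreau envelope

$$
f(y)=\min_z\ \phi(z)+\tfrac14\|y-z\|^2 .
$$

It is convex with $\frac12$-Lipschitz gradient. Moreover, $v=\nabla f(y)$ holds if and only if $v\in\partial\phi(y-2v)$, and then $f(y)=\phi(y-2v)+\|v\|^2$; see [15]. Thus $\nabla f(x_k+r_k)=r_k$.

**Step 3: The algorithm follows the trajectory.** The first step gives $x_0-\nabla f(x_0)=x_1$. Let $k\ge2$, and assume that $x_0,\dots,x_{k-1}$ have been generated. The conditions on the directions imply

$$
x_k+r_k=x_{k-1}+10(x_{k-1}-x_{k-2})\in\mathcal A_{k-1}\subset\operatorname{span}\{u,e_1,\dots,e_{k-1}\}\subset s_k^\perp .
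$$

Let $y\in\mathcal A_{k-1}$, $v=\nabla f(y)$ and $z=y-2v$. Then $\langle s_k,z-z_k\rangle=2\langle s_k,r_k-v\rangle$. Setting

$$
d=2s_k-r_k=\tfrac12e_k+\tfrac25u'-\tfrac15u+t_ke_1,
$$

we obtain

$$
\begin{aligned}
\min_xE(x,y)&=\phi(z)+\tfrac12\|v\|^2\\
&\ge\phi_k+\tfrac12\|r_k\|^2+\langle d,r_k-v\rangle+\tfrac12\|v-r_k\|^2+\eta\|z-z_k\| .
\end{aligned}\tag{9}
$$

As a subgradient of $\phi$, the vector $v$ lies in the convex hull of $0$, the $r_j$, and the balls of radius $\eta$ around the $s_j$. We have $\|d\|<1$ and

$$
\langle d,r_k\rangle=0.46-t_k^2>0.459,\qquad\langle d,s_k\rangle=0.455,
$$

while $\langle d,r_j\rangle\le0.08$ and $\langle d,s_j\rangle\le0.08$ for $j\ne k$. Hence $\langle d,r_k-v\rangle\ge0$.

By (9), the optimal value of (EPG) is $\phi_k+\frac12\|r_k\|^2$. It is attained exactly when $v=r_k$ and $z=z_k$, that is, at $y=x_k+r_k$. The next iterate is $y-r_k=x_k$.

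**Step 4: The gap.** Let $e=e_1+6u+6u'$, so that $\|e\|^2=73$. Every non-constant function in the definition of $\phi$ decreases at rate at least $1$ along $-e$. Hence $\phi(x-\phi(x)e)=0$ for all $x$. Since $0\le f\le\phi$, we conclude that $\min f=0$ and $\operatorname{dist}(x,X^*)\le\sqrt{73}\,\phi(x)$.

The function $\phi$ is $\sqrt{1.1}$-Lipschitz, which implies $\phi\le f+1.1$. As $f(x_0)=\phi_1+1=8K-3$, we have $\phi\le8K$ on the initial sublevel set. Thus $\rho^2\le4672K^2$. Finally, by convexity,

$$
\Delta_K=f(x_K)\ge f(x_K+r_K)-\|r_K\|^2=\phi_K=4K\ge\frac{\rho^2}{1200K}.\qquad∎
$$
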